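# Truth Detection in Arbitrary Relativistic Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A scientist who changes her concepts may thereby change both what she can observe and whether her hypothesis is true. She can still hope to reach a time after which everything she says is correct in the conceptual scheme in which she says it. Kelly and Glymour [9] call this kind of success *truth detection*, and study it with the tools of formal learning theory [1], [6]. A problem consists of a set $C$ of conceptual schemes and a set $F$ of worlds-in-themselves, each of which specifies how truth and evidence depend upon scheme. The scientist is guaranteed all the evidence under a scheme only if she returns to it infinitely often.

The main theorem of [9] says that, when $C$ is finite and $F$ is countable, a hypothesis is detectable just in case there is a "complete, safe revolution tree". Kelly and Glymour show that this condition is insufficient when $C$ is infinite, and they ask for a characterization that covers countably infinite $C$ and uncountable $F$ [9, Sections 4.1.5 and 6].

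The difficulty is a circle. To be right in several worlds at once, the scientist must keep to schemes under which they agree. By doing so she forgoes evidence, and so leaves further worlds in which she must be right. With finitely many schemes this narrowing comes to a halt. With infinitely many it may go on forever.

This paper answers their question by removing both restrictions.

- Theorem 4.1 characterizes detectability for **arbitrary** $C$ and $F$.
- Theorem 4.2 gives a much simpler condition, free of any reference to time or to the order of the data, whenever the truth value of the hypothesis depends upon scheme in only countably many ways. This covers every system in which $C$ is finite **or** $F$ is countable.
- Theorem 4.3 shows exactly what revolution trees lack when $F$ is countable and $C$ is arbitrary. Nodes must be allowed to provide for extra worlds, and infinite branches must satisfy a condition of their own.

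The first of these conditions lies closest to the definition of success, since it refers to the order in which evidence arrives. We prove that this reference cannot be deleted, and that the other two theorems fail without their hypotheses. We also determine the exact complexity of detectability in countable systems: it is that of deciding who wins an infinite game with a $\mathbf\Pi^0_3$ payoff (Theorem 5.4). Hence no tree condition that is checked node by node, as Kelly and Glymour's is, could have covered infinite $C$.

Later studies of relativism [8], [10] turn to models in which the world responds to the scientist's history of acts. We know of no result that removes either restriction in the model of [9]. When there is only one scheme, solvability is known to be a matter of countable unions of locally closed sets. This is due in the form we need to Baltag, Gierasimczuk and Smets [2]; see also [5], [8]. Theorem 4.2 extends that criterion to relative truth. The nearest recent result is the characterization of language generation in the limit [11] for arbitrary families by Li, Han, Jiang and Gao [12]. There too the learner need not converge, but its outputs have no effect upon the data it is owed, so the circle does not arise.

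Agreement zones, clues and revolution trees are borrowed from [9], and locking sequences from Blum and Blum [3]. Our locking lemma uses the meet-or-avoid construction of generic sets [7], always taking the least available extension, as in the normalization of [12].

Section 2 fixes the setting and Section 3 states the locking lemma. Section 4 contains the characterization theorems, together with their versions for the two stable notions of success. Section 5 shows why simpler conditions fail, and Section 6 draws some morals. Two longer proofs are placed in the Appendix.

## 2. Notation and Definitions

### 2.1 Sequence Operations

$N=\{0,1,2,\dots\}$. We write $\tau[n]$ for the initial segment of $\tau$ of length $n$, $|\tau|$ for length, $*$ for concatenation, and $\sigma\sqsubseteq\tau$ when $\tau$ extends or equals $\sigma$. "Almost all" means all but finitely many. Every countable set comes with a fixed enumeration, to which the word "first" refers.

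### 2.2 Metaphysics

Fix a countable alphabet $\Sigma$, a hypothesis $s$, and nonempty sets $C$ of *schemes* and $F$ of *worlds*. Each $f\in F$ and $c\in C$ determine a truth value $tv(s,f(c))\in\{\mathbf T,\mathbf F,\mathbf U\}$ and a set $ev(f(c))\subseteq\Sigma^*$ of true, observable strings. We assume that $ev(f(c))\ne\emptyset$, so that a next datum always exists. This is tacit in [9].

Let $\Omega=C\times\Sigma^*$. A *body of evidence* is a subset of $\Omega$, and a *clue* is a finite body. For $X\subseteq\Omega$ and $Z\subseteq C$, put $X|Z=X\cap(Z\times\Sigma^*)$. The total evidence of $f$ is
$$E_f=\{(c,e):e\in ev(f(c))\}.$$

> $X$ *fits* $f$ *on* $Z$ $\Leftrightarrow$ $E_f|Z\subseteq X\subseteq E_f$.

A body that fits $f$ on $Z$ also fits $f$ on each subset of $Z$.

The *profile* of $f$ is the function $\pi_f(c)=tv(s,f(c))$. Let $P=\{\pi_f:f\in F\}$. A *conjecture* is a pair $(c,b)$ of a scheme and a truth value. It is *correct for* $\pi$ if $\pi(c)=b$. The *agreement zone* of $W\subseteq P$ is
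$$az(W)=\{c:\text{some conjecture }(c,b)\text{ is correct for every }\pi\in W\}.$$
Thus $az(\emptyset)=C$. We often use the following evident property.

> (Z) $c\in az(W)$ $\Leftrightarrow$ $c\in az(W')$ for every finite $W'\subseteq W$.

### 2.3 Reliable Detection

A *detector* $\delta$ maps finite sequences of strings to conjectures. For a finite or infinite sequence $t$ of strings, let $c_n$ be the scheme of the conjecture $\delta(t[n])$. Put $data(t)=\{(c_n,t_n):n<|t|\}$. For infinite $t$, let $\mathit{inf}(t)$ be the set of schemes that occur infinitely often among the $c_n$.

> An infinite $t$ is a *presentation for* $\delta,f$ $\Leftrightarrow$ $data(t)$ fits $f$ on $\mathit{inf}(t)$.
>
> $\delta$ *detects* $s$ *in* $f$ $\Leftrightarrow$ on each presentation $t$ for $\delta,f$, almost all the conjectures $\delta(t[n])$ are correct for $\pi_f$.
>
> $s$ is *detectable over* $F$ $\Leftrightarrow$ some $\delta$ detects $s$ in every $f\in F$.

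These are the definitions of [9]. The two inclusions in "fits" express the completeness and the soundness of the data.

A detector has a countable domain, so it uses only countably many schemes. Hence $s$ is detectable just in case it is detectable when the system is restricted to some countable subset of $C$. **We therefore take $C$ to be countable.** For uncountable $C$, each characterizing condition is to be prefixed with "on some countable set of schemes".

### 2.4 Cells

Let $D$ be a clue and let $A$ be a set of clues, thought of as anomalies. Define
$$cell(D,A)=\{X\subseteq\Omega: D\subseteq X\text{ and }X\text{ includes no member of }A\}.$$
Following [2], call a countable union of cells *$\omega$-constructible*. A *test* is a condition of the form "$X$ includes some member of $A$". For example, "$D\subseteq X$" is a test, and "$X|Z\subseteq E_f$" is the negation of a test.

**Fact 2.1:** A finite Boolean combination of tests defines an $\omega$-constructible family.

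*Proof:* Tests are closed under finite conjunction and disjunction. So the combination is a finite disjunction of conditions "$X$ includes some member of $A$ and no member of $A'$". Such a condition defines $\bigcup_{D\in A}cell(D,A')$. ■

## 3. A Simultaneous Locking Sequence Lemma

The usual locking sequence lemma treats one world at a time. We need to treat all profiles at once, on a body of evidence that may be the total evidence of no world.

Let $P$ be countable and fix a detector $\delta$. Say that $\sigma$ is *sound for* $X$ if $data(\sigma)\subseteq X$. A *target* is a set of finite sequences of one of these two kinds:

- $\{\sigma:\delta(\sigma)\text{ is incorrect for }\pi\}$, where $\pi\in P$;
- $\{\sigma:(c,e)\in data(\sigma)\}$, where $(c,e)\in\Omega$.

List the targets as $\Theta_0,\Theta_1,\dots$, each occurring infinitely often. Given $X\subseteq\Omega$, let $\sigma_0(X)$ be empty. Let $\sigma_{n+1}(X)$ be the first proper extension of $\sigma_n(X)$ that lies in $\Theta_n$ and is sound for $X$. If there is none, let $\sigma_{n+1}(X)=\sigma_n(X)$.

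> $\sigma$ *locks* $\pi$ *at* $X$ $\Leftrightarrow$ $\delta(\tau)$ is correct for $\pi$ whenever $\tau\sqsupseteq\sigma$ is sound for $X$.
>
> $Lock(X)=\{\pi\in P:\text{some }\sigma_n(X)\text{ locks }\pi\text{ at }X\}$.

**Lemma 3.1:**

1. For each $\pi\in P$, the family $\{X:\pi\in Lock(X)\}$ is $\omega$-constructible.
2. Each finite subset of $Lock(X)$ has a nonempty agreement zone.
3. If $\delta$ detects $s$ in $f$, and $X$ fits $f$ on $az(Lock(X))$, then $\pi_f\in Lock(X)$.

*Proof:* See Appendix. ■

## 4. Characterization Theorems

All three characterizations rest upon one universal method, which is constructed in the proof of Theorem 4.1. We begin with the general case and then add hypotheses that simplify the condition.

### 4.1 Truth Detectability Characterized

#### 4.1.1 Definitions

A *record* is a sequence $r$ of clues $r_0\subseteq r_1\subseteq\cdots$. Its union is $\bigcup r$, and $r^m$ is the *finite record* $(r_0,\dots,r_m)$. Unlike presentations, records do not depend upon a detector.

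A *program* is a pair $(D,S)$, where $D$ is a clue and $S$ assigns a subset of $P$ to each finite record, with $S(r^{m+1})\subseteq S(r^m)$. The program is taken up when $D$ appears, and $S$ says which profiles it still retains. A *portfolio* is a sequence of programs $(D_i,S_i)_{i\in N}$. Given a portfolio, define

$$R_n(r^m)=\bigcup\{S_i(r^m): i\le n\text{ and }D_i\subseteq r_m\},$$
$$Z_n(r)=\{c: c\in az(R_n(r^m))\text{ for almost all }m\},\qquad Z(r)=\bigcap_n Z_n(r).$$

> $\pi$ *survives* $r$ $\Leftrightarrow$ there is an $n$ such that $\pi\in R_n(r^m)$ for almost all $m$.
>
> The portfolio is *safe* $\Leftrightarrow$ $Z_n(r)\neq\emptyset$ for all $n$ and $r$.
>
> The portfolio is *complete* $\Leftrightarrow$ for all $f$ and $r$, if $\bigcup r$ fits $f$ on $Z(r)$, then $\pi_f$ survives $r$.

Safety allows $Z(r)$ to be empty. In that case completeness demands the survival of $\pi_f$ for every world $f$ that the record does not refute.

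#### 4.1.2 Example: Uninformative Evidence

Suppose that all worlds have the same total evidence $E$. Then there is a complete, safe portfolio just in case $P$ is the union of sets $W_0\subseteq W_1\subseteq\cdots$ with nonempty agreement zones. Given such sets, let program $n$ have the empty clue and always retain $W_n$. Conversely, take a record $r$ with union $E$, and let $W_n$ consist of the profiles that lie in $R_n(r^m)$ for almost all $m$. Completeness gives $P=\bigcup_nW_n$, and (Z) gives $Z_n(r)\subseteq az(W_n)$.

#### 4.1.3 Characterization Theorem for Arbitrary Systems

**Theorem 4.1:** $s$ is detectable over $F$ $\Leftrightarrow$ there is a complete, safe portfolio.

*Proof:* $\Rightarrow$ Let $\delta$ detect $s$ over $F$. We feed each record to $\delta$ as follows. Let $\sigma(r^0)$ be empty. Given $\sigma(r^m)$, write $(c^m,b^m)=\delta(\sigma(r^m))$, and form $\sigma(r^{m+1})$ by the first of these rules that applies.

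- Append the first $e$ such that $(c^m,e)\in r_{m+1}-data(\sigma(r^m))$.
- Append the first $e$ such that $(c^m,e)\in r_{m+1}$.
- Append nothing.

Let $D_n=\emptyset$, and let $S_n(r^m)$ be the set of profiles for which $(c^k,b^k)$ is correct whenever $n\le k\le m$. This is a portfolio, and $R_n=S_n$. If $k\ge n$ then $c^k\in Z_n(r)$. Hence the portfolio is safe, and any scheme that occurs infinitely often among the $c^k$ belongs to $Z(r)$.

Suppose that $\bigcup r$ fits $f$ on $Z(r)$. If $\sigma(r^m)$ were eventually constant, then $c^m$ would be eventually constant, with some value $c\in Z(r)$. But then $\bigcup r$ would include the nonempty set $E_f|\{c\}$, and a further datum would be appended. So the sequences $\sigma(r^m)$ have an infinite union $t$, and $\mathit{inf}(t)\subseteq Z(r)$.

We have $data(t)\subseteq\bigcup r\subseteq E_f$. If $c\in\mathit{inf}(t)$ and $(c,e)\in E_f$, then $(c,e)\in\bigcup r$. Since $e$ has only finitely many predecessors, the first rule eventually puts $(c,e)$ into $data(t)$. Thus $t$ is a presentation for $\delta,f$. So almost all the $(c^k,b^k)$ are correct for $\pi_f$, and $\pi_f$ survives $r$.

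$\Leftarrow$ Let a complete, safe portfolio be given. List $C$ as $c_0,c_1,\dots$, with repetitions if $C$ is finite. A *task* is a pair $(j,n)$ with $j\le n$. Order the tasks by $n$ and then by $j$.

At stage $m$ the method has read $t[m]$, and so knows the finite record $r^m$ given by $r_k=data(t[k])$. For $c\in az(R_n(r^m))$, to *choose $c$ at level $n$* is to make the first conjecture $(c,b)$ that is correct for all of $R_n(r^m)$.

> **Definition of method $\delta$, stage $m$:**
>
> (a) If some undischarged task $(j,n)$ has $c_j\in az(R_n(r^m))$, take the first such task, choose $c_j$ at level $n$, and discharge the task.
>
> (b) Otherwise, take the greatest $n\le m$ for which $az(R_n(r^m))$ is nonempty, and choose its first member at level $n$. If there is no such $n$, conjecture $(c_0,\mathbf T)$.

Let $t$ be a presentation for $\delta,f$, with record $r$. We make two claims.

*Claim 1: For each $n$, at almost all stages $m$ the conjecture is correct for all of $R_n(r^m)$.* By safety, $az(R_n(r^m))\ne\emptyset$ for almost all $m$. There are only finitely many tasks $(j,n')$ with $n'<n$, and each is discharged at most once. So at almost all stages the method chooses at a level $n'\ge n$. The claim follows because $R_n(r^m)\subseteq R_{n'}(r^m)$.

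*Claim 2: $Z(r)\subseteq\mathit{inf}(t)$.* Let $c_j\in Z(r)$ and $n\ge j$. Then $c_j\in az(R_n(r^m))$ for almost all $m$. Only finitely many tasks precede $(j,n)$, so $(j,n)$ is eventually discharged. As this holds for each $n\ge j$, the scheme $c_j$ is chosen infinitely often.

Now $\bigcup r=data(t)$ fits $f$ on $\mathit{inf}(t)$, and hence on $Z(r)$ by Claim 2. By completeness, $\pi_f$ survives $r$. By Claim 1, almost all conjectures are correct for $\pi_f$. ■

### 4.2 When There Are Countably Many Profiles

#### 4.2.1 Definitions

A *canon* is a map $L$ from bodies of evidence to subsets of $P$ such that each family $\{X:\pi\in L(X)\}$ is $\omega$-constructible. Think of $L(X)$ as the profiles that are to be respected on evidence $X$.

> $L$ is *safe* $\Leftrightarrow$ for all $X$, each finite subset of $L(X)$ has a nonempty agreement zone.
>
> $L$ is *complete* $\Leftrightarrow$ for all $f$ and $X$, if $X$ fits $f$ on $az(L(X))$, then $\pi_f\in L(X)$.

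With a single scheme, a complete, safe canon amounts to disjoint $\omega$-constructible families, one for each truth value, that contain the total evidence of the worlds with that value. This is the familiar form of the non-relativistic criterion [2].

#### 4.2.2 Characterization Theorem for Countably Many Profiles

**Theorem 4.2:** Suppose that $P$ is countable, as it is whenever $C$ is finite or $F$ is countable. Then $s$ is detectable over $F$ $\Leftrightarrow$ there is a complete, safe canon.

*Proof:* $\Rightarrow$ If $\delta$ detects $s$ over $F$, then $Lock$ is such a canon, by Lemma 3.1.

$\Leftarrow$ Let $L$ be a complete, safe canon. Since $P$ is countable, there is a list $(D_i,A_i,\pi_i)_{i\in N}$, padded with empty cells if necessary, such that $L(X)=\bigcup_nL_n(X)$, where
$$L_n(X)=\{\pi_i:i\le n\text{ and }X\in cell(D_i,A_i)\}.\tag{1}$$
Let $S_i(r^m)$ be $\{\pi_i\}$ if $r_m$ includes no member of $A_i$, and $\emptyset$ otherwise. For the portfolio $(D_i,S_i)_{i\in N}$ we have $R_n(r^m)=L_n(\bigcup r)$ for almost all $m$. Hence $Z_n(r)=az(L_n(\bigcup r))\neq\emptyset$. Moreover $Z(r)=az(L(\bigcup r))$ by (Z), and the profiles that survive $r$ are exactly those in $L(\bigcup r)$. So the portfolio is safe and complete, and Theorem 4.1 applies. ■

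### 4.3 When F is Countable

#### 4.3.1 Definitions

A *path* is a finite sequence $p$ of triples $(f_k,D_k,W_k)$, where $f_k$ is a world, $D_k$ is a clue, and $W_k$ is a finite subset of $P$. Put $D(p)=\bigcup_kD_k$, $W(p)=\bigcup_kW_k$ and $az(p)=az(W(p))$.

> $f$ *may extend* $p$ $\Leftrightarrow$ $D(p)\subseteq E_f$ and, if $p$ has a last world $f'$, then $E_f|az(p)\subseteq E_{f'}$.

An *extended revolution tree* is a nonempty set $\mathfrak T$ of paths, closed under initial segments, such that whenever $p*(f,D,W)\in\mathfrak T$, the world $f$ may extend $p$, $D\subseteq E_f|az(p)$, and $\pi_f\in W$.

> $\mathfrak T$ is *safe* $\Leftrightarrow$ $az(p)\ne\emptyset$ for each $p\in\mathfrak T$.
>
> $\mathfrak T$ is *complete* $\Leftrightarrow$ whenever $f$ may extend $p\in\mathfrak T$, some $p*(f,D,W)$ is in $\mathfrak T$.

The *limit zone* of an infinite branch $(f_k,D_k,W_k)_k$ is $J=az(\bigcup_kW_k)$. A world $g$ is *left open* by the branch if $D_k\subseteq E_g$ and $E_g|J\subseteq E_{f_k}$ for all $k$.

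> $\mathfrak T$ is *limit-complete* $\Leftrightarrow$ on each infinite branch, every world left open has its profile in some $W_k$.

Call $\mathfrak T$ *adequate* if it has all three properties. The essential additions to the trees of [9] are limit-completeness and the permission to put profiles other than $\pi_{f_k}$ into $W_k$.

#### 4.3.2 Example: A World That Must Be Anticipated

This example is a variation upon the one in [9, Section 4.1.5]. Let $C=N$, and let $\rho_n$ be $\mathbf F$ below $n$ and $\mathbf T$ from $n$ on. For each finite $B\subseteq N$, world $f_B$ has profile $\rho_{|B|}$ and evidence $N-B$ under every scheme. One further world $g$ has some profile $\pi$ and evidence $N\cup\{\star\}$ under every scheme. We claim that an adequate tree exists just in case $\pi$ takes the value $\mathbf T$ infinitely often.

Given an adequate tree, start with $f_\emptyset$ and keep adding to $B$ a new number that occurs in no clue so far. The resulting branch carries every $\rho_n$. So its limit zone is empty, it leaves $g$ open, and it must carry $\pi$. Safety now requires $\pi$ to agree with $\rho_0$ and $\rho_n$ at some scheme, for each $n$.

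Conversely, suppose that $\pi$ is $\mathbf T$ infinitely often. At the root, give $g$ the clue $\{(0,\star)\}$ and the set $\{\pi\}$, and repeat this triple forever. When $f_B$ extends $p$, give it the set $\{\pi,\rho_0,\dots,\rho_{|B|}\}$. Let its clue list the numbers below $|p|$ that are outside $B$, under some scheme in $az(p)$. This tree is safe and complete. A branch $f_{B_1},f_{B_2},\dots$ has $B_1\subseteq B_2\subseteq\cdots$, and it leaves $f_B$ open only if $B$ is included in some $B_k$. So the tree is limit-complete.

Notice that $g$ may not extend any path that begins with $f_\emptyset$. Its profile has to be added without any prompting from the evidence.

#### 4.3.3 Characterization Theorem for Countably Many Worlds

**Theorem 4.3:** Suppose that $F$ is countable. Then $s$ is detectable over $F$ $\Leftrightarrow$ there is an adequate extended revolution tree.

*Proof:* $\Rightarrow$ By Theorem 4.2 there is a complete, safe canon $L$. Define $L_n$ as in (1). Say that a clue $D\subseteq X$ *settles $X$ up to $n$* if

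- $D$ contains each member of $X$ that is among the first $n$ elements of $\Omega$, and
- $L_n(Y)=L_n(X)$ whenever $D\subseteq Y\subseteq X$.

Every finite subset of $X$ can be enlarged to such a clue. To secure the second clause, add $D_i$ if $X$ includes it, and add a member of $A_i$ that $X$ includes if there is one, for each $i\le n$.

We build $\mathfrak T$ by recursion. To each nonempty path $p=q*(f',D,W)$ we attach the body $X_p=D(q)\cup (E_{f'}|az(q))$ and a number $n_p$, so that
$$W(p)=L_{n_p}(X_p)\quad\text{and}\quad D(p)\text{ settles }X_p\text{ up to }n_p.\tag{2}$$
For the empty path let $n_p=0$.

Suppose that $p\in\mathfrak T$ and $f$ may extend $p$. Put $X=D(p)\cup (E_f|az(p))$. If $p$ is nonempty, the definition of "may extend" gives $D(p)\subseteq X\subseteq X_p$, so $W(p)=L_{n_p}(X)$ by (2). Thus $az(L(X))\subseteq az(p)$, and this holds trivially for empty $p$ as well. Hence $X$ fits $f$ on $az(L(X))$, and so $\pi_f\in L(X)$.

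Choose $n>n_p$ with $\pi_f\in L_n(X)$, and choose a clue $D'\supseteq D(p)$ that settles $X$ up to $n$. Add $p*(f,\,D'-D(p),\,L_n(X))$ to $\mathfrak T$, with the number $n$. This preserves (2). The result is a complete extended revolution tree, and it is safe because $L$ is.

Consider an infinite branch with initial segments $p_1,p_2,\dots$, and let $Y=\bigcup_kD(p_k)$. The bodies $X_{p_k}$ decrease, the clues $D(p_k)\subseteq X_{p_k}$ increase, and $n_{p_k}\to\infty$. So (2) gives $Y=\bigcap_kX_{p_k}$ and $L(Y)=\bigcup_kW(p_k)$. The limit zone is therefore $J=az(L(Y))$. If $g$ is left open, then $Y\subseteq E_g$, and $E_g|J\subseteq E_{f_k}|J\subseteq X_{p_k}$ for each $k$. Thus $Y$ fits $g$ on $J$, and $\pi_g\in L(Y)$. So $\mathfrak T$ is limit-complete.

$\Leftarrow$ Let $\mathfrak T$ be adequate. It is countable, because $F$ is. Call a child $p*(f,D,W)$ of $p$ *eligible at* $X$ if $D\subseteq X$ and $X|az(p)\subseteq E_f$. The *route* of $X$ starts at the root and always passes to the first eligible child, stopping if there is none. Let $L(X)$ be the union of the sets $W(p)$ along the route.

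For each $p$, the condition that $p$ lies on the route of $X$ is a finite Boolean combination of tests. So $L$ is a canon by Fact 2.1. It is safe because $\mathfrak T$ is. To prove it complete, suppose that $X$ fits $g$ on $J=az(L(X))$.

Suppose that the route stops at $p$. Then $J=az(p)$, so $E_g|az(p)=X|az(p)$. Since the nodes on the route are eligible, $g$ may extend $p$. Hence $p$ has a child $p*(g,D,W)$. Now $D\subseteq E_g|az(p)\subseteq X\subseteq E_g$, so this child is eligible, which is a contradiction.

So the route is an infinite branch with limit zone $J$. By eligibility, $D_k\subseteq X\subseteq E_g$ and $E_g|J=X|J\subseteq E_{f_k}$ for each $k$. Thus $g$ is left open, and $\pi_g\in L(X)$ by limit-completeness. Now apply Theorem 4.2. ■

### 4.4 Truth-Stable and Scheme-Stable Detectability Characterized

*Truth-stable* detection requires in addition that the conjectured truth value be eventually constant. *Scheme-stable* detection requires that the whole conjecture be eventually constant [9].

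For truth-stable detection, let the *goals* of $f$ be the restrictions of $\pi_f$ to the three sets $\pi_f^{-1}(b)$. For scheme-stable detection, let them be the restrictions of $\pi_f$ to single schemes. A conjecture is correct for a goal if it lies in the graph of that goal. In either case, success on a presentation means that almost all conjectures are correct for some one goal of $f$.

**Corollary 4.4:** Theorems 4.1–4.3 hold for either stable notion, provided that $P$ is taken to be the set of all goals, and each requirement upon $\pi_f$ is read as a requirement upon some goal of $f$. In particular, Theorem 4.2 characterizes scheme-stable detectability in every system.

*Proof:* Property (Z) holds for goals. Success is used as a premise in two places, in Lemma 3.1(3) and in the necessity half of Theorem 4.1. In each, take the goal for which almost all conjectures on the constructed presentation are correct. Wherever completeness or limit-completeness is used, take the goal that it supplies. The proofs are otherwise unchanged. Finally, there are only countably many scheme-stable goals, since $C$ is countable. ■

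## 5. Separation Results

### 5.1 Why the Hypotheses Are Needed

**Fact 5.1:** If $F$ is uncountable, an adequate tree does not suffice for detectability, even with one scheme.

*Proof:* Take one world for each $x\in2^N$, whose evidence is the graph of $x$. However the truth values are assigned, the paths that repeat a single triple $(f,\emptyset,\{\pi_f\})$ form an adequate tree. But a detector succeeds for at most one assignment, and there are more assignments than detectors. ■

**Fact 5.2:** If $P$ is uncountable, a complete, safe canon does not suffice for detectability.

*Proof:* Let $C=N$ and give all worlds the same evidence. For each member $B$ of a free ultrafilter, take a world whose profile is $\mathbf T$ on $B$ and $\mathbf F$ elsewhere. The constant canon $L(X)=P$ is complete and safe.

If $s$ were detectable, we could take the sets $W_n$ of Section 4.1.2 and choose $c_n\in az(W_n)$. The constant profile $\mathbf T$ is in $P$, so each member of the ultrafilter would contain $c_n$ for almost all $n$. The set $\{c_n:n\in N\}$ would then be infinite. Split it into two infinite halves. Neither the first half nor its complement in $N$ can belong to the ultrafilter, which is a contradiction. ■

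Call a portfolio *order-free* if each $S_i(r^m)$ depends only upon $r_m$. The portfolios constructed in Theorem 4.2 are of this kind.

**Fact 5.3:** There is a system in which $s$ is detectable, but no complete, safe portfolio is order-free.

*Proof:* Let $C$ be the set of finite binary sequences. Take a world $f_{Q,B}$ for each nonempty tree $Q\subseteq C$ without leaves and each $B\subseteq C$ such that $B\cap Q$ is an antichain. Its profile is $\mathbf F$ on $B$ and $\mathbf T$ elsewhere. Its evidence under $u\in Q$ is $\{i:u*i\in Q\}$, and under $u\notin Q$ it is $\{0,1\}$. Write $X_Q$ for its total evidence. The detector that conjectures $(u,\mathbf T)$ after reading $u$ moves along a branch of $Q$, and so errs at most once.

Suppose that some order-free portfolio is complete and safe. Each $S_i$ is then a decreasing function of a clue. Put $act_n(X)=\{i\le n:D_i\subseteq X\}$. If $r$ has union $X$, then
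$$c\in Z_n(r)\iff c\in az\Big(\bigcup_{i\in act_n(X)}S_i(D)\Big)\text{ for some clue }D\subseteq X.$$
So we may write $Z_n(X)$ for $Z_n(r)$. These sets decrease with $n$, and we have:

(i) If $Y\subseteq X$ and $act_n(Y)=act_n(X)$, then $Z_n(Y)\subseteq Z_n(X)$.

The body $X_Q$ fits both $f_{Q,\emptyset}$ and $f_{Q,B}$ on every zone, so both profiles survive any record with this union. Hence:

(ii) If $B\cap Q$ is an antichain, then $Z_n(X_Q)\cap B=\emptyset$ for almost all $n$.

Put $V_n=Z_n(X_C)$. We claim that some $V_n$ includes no infinite antichain. Suppose otherwise, and call $u$ *rich* if each $V_n$ includes an infinite antichain of extensions of $u$. The root is rich. Since the $V_n$ decrease, each rich node has a rich child. So there is a branch $x$ of rich nodes. Choose $u_n\in V_n$ successively, so that $u_n$ leaves $x$ at a level beyond the lengths of $u_0,\dots,u_{n-1}$. The $u_n$ form an antichain that meets every $V_n$, contrary to (ii).

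Fix $n$ such that $V_n$ includes no infinite antichain. Each node $v$ has an extension $v'$ that no member of $V_n$ extends or equals; one of the nodes $v*0^j*1$ will serve. Let $k$ exceed the length of every scheme mentioned in $D_0,\dots,D_n$. Let $Q$ consist of the nodes comparable with $v'$ for some $v$ of length $k$. Then $Q\cap V_n$ is finite.

The body $X_Q\subseteq X_C$ agrees with $X_C$ on schemes of length less than $k$, so $Z_n(X_Q)\subseteq V_n$ by (i). Apply (ii) to $B=C-Q$ and to each singleton from $Q\cap V_n$. We find that $Z_m(X_Q)=\emptyset$ for large $m$, contrary to safety. ■

### 5.2 Why No Simpler Tree Condition Works

Consider systems whose schemes, worlds and strings are indexed by $N$. Such a system is coded by the sequence $(E_{f_i},\pi_{f_i})_{i\in N}$, and the codes form a Polish space in the product topology. Let $\mathrm{DET}$ be the set of codes of systems in which $s$ is detectable.

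In an *infinite game*, players I and II alternately choose natural numbers, producing a play $y\in N^N$. For a Borel class $\Gamma$, call a subset $G$ of a Polish space *game-$\Gamma$* if there is a set $B$ in $\Gamma$ such that
$$z\in G\iff\text{II has a strategy that ensures }(z,y)\in B.$$

We use these standard facts. Games with $\mathbf\Pi^0_3$ payoff are determined [4]. Analytic and coanalytic sets are game-$\mathbf\Sigma^0_3$. Some game-$\mathbf\Pi^0_3$ subset of $N^N$ is not game-$\mathbf\Sigma^0_3$, because the two classes are dual and have universal sets [13, Section 6D].

**Theorem 5.4:** $\mathrm{DET}$ is game-$\mathbf\Pi^0_3$, and every game-$\mathbf\Pi^0_3$ subset of $N^N$ is the preimage of $\mathrm{DET}$ under a continuous map.

*Proof:* See Appendix. ■

It follows that $\mathrm{DET}$ is not game-$\mathbf\Sigma^0_3$, and so is neither analytic nor coanalytic. The condition of Kelly and Glymour asserts the existence of a set of paths that stands in a Borel relation to the system, and every condition of that form is analytic. So no amendment of their clauses about finite paths can characterize detectability, so long as the clauses remain Borel. Limit-completeness imposes a $\mathbf\Pi^0_3$ condition upon each branch, and the theorem shows that no $\mathbf\Sigma^0_3$ condition could take its place.

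## 6. Conclusion

We have characterized truth detectability, and its two stable variants, with no restriction upon the number of schemes or worlds. In every case the same method succeeds. It respects longer and longer initial segments of a list of commitments, and it returns infinitely often to every scheme that those commitments leave available.

Two morals may be drawn. First, when revolutions can go on without end, it is not enough to attend to the worlds that the evidence suggests. The scientist must also provide, at some finite stage, for worlds whose telling evidence she would otherwise be too restless ever to see. Second, the order in which the data arrive can be left out of the characterization whenever truth varies with scheme in only countably many ways, however many worlds there are. Without that assumption, a portfolio may have to consult the history of inquiry.

We have imposed no computability requirement upon detectors. Kelly and Glymour's question about computationally bounded detectors is therefore not addressed here, nor are their questions about worlds that respond to the whole history of inquiry.

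## Appendix

### Proof of Lemma 3.1

(1) We show by induction on $n$ that, for each $\sigma$, the condition $\sigma_n(X)=\sigma$ is a finite Boolean combination of tests. This is trivial for $n=0$. We have $\sigma_{n+1}(X)=\sigma$ just in case one of the following holds.

- $\sigma_n(X)=\sigma$, and no proper extension of $\sigma$ in $\Theta_n$ is sound for $X$.
- $\sigma$ lies in $\Theta_n$ and is sound for $X$; and for one of the finitely many proper initial segments $\tau$ of $\sigma$, we have $\sigma_n(X)=\tau$ and no proper extension of $\tau$ in $\Theta_n$ that is enumerated before $\sigma$ is sound for $X$.

Each clause about soundness is a test or the negation of one, so the induction goes through. The condition "$\sigma$ locks $\pi$ at $X$" is also the negation of a test. Apply Fact 2.1 and take the union over $n$ and $\sigma$.

(2) Each $\sigma_n(X)$ is sound for $X$, and a profile locked by it is locked by all later terms. So if $W\subseteq Lock(X)$ is finite, then $\delta(\sigma_n(X))$ is correct for all of $W$ for large $n$.

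(3) Write $\sigma_n=\sigma_n(X)$ and $J=az(Lock(X))$. Suppose first that $\sigma_n$ is eventually constant, with value $\sigma$. Let $c$ be the scheme of $\delta(\sigma)$. This conjecture is correct for all of $Lock(X)$, so $c\in J$. Since $X$ fits $f$ on $J$, some $(c,e)$ is in $X$. Then $\sigma*e$ is sound for $X$ and lies in the target for $(c,e)$. That target is listed infinitely often, so $\sigma$ would be properly extended, which is a contradiction.

Thus the $\sigma_n$ have an infinite union $t$, and $data(t)\subseteq X\subseteq E_f$. Let $c\in\mathit{inf}(t)$. For each finite $W\subseteq Lock(X)$, almost all conjectures on $t$ are correct for all of $W$, so $c\in az(W)$. Hence $c\in J$ by (Z).

Now let $(c,e)\in E_f$. Then $(c,e)\in X$. Choose $n$ so that $\Theta_n$ is the target for $(c,e)$. There is a finite $\tau$ with $\sigma_n\sqsubseteq\tau\sqsubseteq t$ at which $\delta$ chooses $c$. The sequence $\tau*e$ is a proper extension of $\sigma_n$ that lies in $\Theta_n$ and is sound for $X$. So $\sigma_{n+1}\in\Theta_n$, and $(c,e)\in data(t)$. This shows that $t$ is a presentation for $\delta,f$.

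Since $\delta$ detects $s$ in $f$, we may choose $n$ so that $\Theta_n$ is the target for $\pi_f$ and all conjectures on $t$ from $\sigma_n$ onward are correct for $\pi_f$. Then neither $\sigma_n$ nor $\sigma_{n+1}$ is in $\Theta_n$. By the definition of $\sigma_{n+1}$, no proper extension of $\sigma_n$ that is sound for $X$ lies in $\Theta_n$. So $\sigma_n$ locks $\pi_f$ at $X$. ■

### Proof of Theorem 5.4

**The upper bound.** Let player I name worlds $f_k$. Let player II reply with a clue $D_k$ and a finite set of worlds containing $f_k$, whose profiles form $W_k$. Write $p$ for the path built before a given round. I's move is legal if $f_k$ may extend $p$. II's move is legal if $D_k\subseteq E_{f_k}|az(p)$ and the new agreement zone is nonempty. Player II wins if both of the following hold.

- For each $k$, if I's first $k$ moves are legal, then so are II's.
- If all of I's moves are legal, then each world left open by the play has its profile in some $W_k$.

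A winning strategy for II yields an adequate tree, and an adequate tree yields a winning strategy. So by Theorem 4.3, II wins just in case $s$ is detectable.

As conditions upon the code and the play jointly, the legality of a move is closed for I and open for II. For a fixed world $g$, the requirement in the second clause says that one of three things happens:

- some $D_k$ is not included in $E_g$;
- some $(c,e)\in E_g$ with $c\in J$ lies outside some $E_{f_k}$;
- $\pi_g$ equals a profile in some $W_k$.

The condition $c\in J$ is closed, and so is equality of two profiles. Hence this disjunction is $\mathbf\Sigma^0_2$. Quantifying over $g$, we find that the payoff is $\mathbf\Pi^0_3$.

**The reduction.** Let $G\subseteq N^N$ be defined by the payoff $B=\bigcap_i\bigcup_jB_{i,j}$, where each $B_{i,j}$ is closed. Fix $z\in N^N$. We construct a system in which the evidence gradually spells out a strategy for I. The schemes that the scientist keeps visiting must then describe a play that defeats it.

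List the positions at which I moves as $q_0,q_1,\dots$. Regard $x\in N^N$ as the strategy that plays $x(k)$ at $q_k$. A *guess* of length $n$ is a pair $u=(y,j)$ of sequences in $N^n$. Guesses form a tree under simultaneous extension, with root $\emptyset$. For a sequence $w$ of length at least $n$, call $u$ *tenable for* $w$ if

- $y(|q_k|)=w(k)$ whenever $k<n$ and $q_k$ is a proper initial segment of $y$, and
- for each $i<n$, some point of $B_{i,j(i)}$ extends $(z[n],y)$.

Fix $h:N\to N$ taking each value infinitely often, and write $h\sigma$ for its termwise application to $\sigma$. For $m\in N$ and finite sequences $\sigma$ of numbers, put
$$M_m=\{l:l\le m\text{ or }h(l)=h(m)\},\qquad H_\sigma=\{(k,l):k\ge|\sigma|\text{ or }l\in M_{\sigma(k)}\}.$$
The set $M_m$ includes exactly one fibre of $h$, namely that of $h(m)$. Hence $H_\tau\subseteq H_\sigma$ implies $h\sigma\sqsubseteq h\tau$.

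The schemes are $d_k$ for $k\in N$, and $c_u$ for each guess $u$. For finite $w$, let $\rho_w$ be $\mathbf F$ at each $d_k$ with $k<|w|$, and at each $c_u$ such that $|u|\le|w|$ and $u$ is not tenable for $w$. Let it be $\mathbf T$ elsewhere. In particular, $\rho_\emptyset$ is constantly $\mathbf T$.

The worlds are given in the table, where $\sigma$ ranges over finite sequences of numbers and $u$ over guesses. Each of the *named* worlds $g_u$ and $g_\star$ has a string of its own, called its name. In addition to the evidence shown, a blank string is evidence under every scheme in every world.

| World | Evidence under each $d_k$ | Evidence under $c_v$ | Profile |
|---|---|---|---|
| $a_\sigma$ | $H_\sigma$ | none | $\rho_{h\sigma}$ |
| $g_u$ | $N\times N$ and its name | its name, if $v$ is a child of $u$ | $\mathbf F$ at $c_u$, $\mathbf T$ elsewhere |
| $g_\star$ | $N\times N$ and its name | its name, if $v=\emptyset$ | constantly $\mathbf F$ |

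Only the profiles $\rho_w$ depend upon $z$, and each depends upon a finite part of it. So the code of the system is a continuous function of $z$. By Theorem 4.3, the next two lemmas complete the proof.

**Lemma A:** If $z\notin G$, there is no adequate tree.

*Proof:* By determinacy, I has a winning strategy $x$. Suppose that $\mathfrak T$ is adequate. By completeness we can follow a branch through worlds $a_{\sigma_0},a_{\sigma_1},\dots$ chosen as follows. Let $\sigma_0$ be empty. Let $\sigma_{n+1}=\sigma_n*m$, where $h(m)=x(n)$ and $m$ exceeds every $l$ for which $(n,l)$ occurs in a clue so far. The evidence of $a_{\sigma_{n+1}}$ includes those clues and is included in the evidence of $a_{\sigma_n}$, so this world may extend the path.

The branch carries every $\rho_{x[n]}$, including $\rho_\emptyset$. So its limit zone $J$ is the set of schemes at which all its profiles are $\mathbf T$. No $d_k$ is in $J$, and $c_u\in J$ only if $u$ is tenable for $x$.

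Let $g$ be a named world. All the clues on the branch are included in $E_g$. If no scheme in $J$ shows the name of $g$, then $E_g|J$ consists of blanks. In that case $g$ is left open, so the branch carries $\pi_g$.

By safety the branch does not carry the profile of $g_\star$. Hence $c_\emptyset\in J$. If $c_u\in J$, then the branch does not carry the profile of $g_u$, so $c_v\in J$ for some child $v$ of $u$. We obtain an infinite chain of guesses tenable for $x$. Let $(y,j)$ be its union. Then $y$ is a play that follows $x$. Since the sets $B_{i,j}$ are closed, $(z,y)\in B_{i,j(i)}$ for every $i$. Thus $(z,y)\in B$, although $x$ is winning for I. ■

**Lemma B:** If $z\in G$, there is an adequate tree.

*Proof:* Fix a winning strategy for II, and let $y_x$ be its play against $x$. The map $x\mapsto y_x$ is continuous. For a guess $u=(y,j)$, put
$$K_u=\{x: y\sqsubseteq y_x\text{ and }(z,y_x)\in B_{i,j(i)}\text{ for all }i<|u|\}.$$
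Each $K_u$ is closed, and $K_\emptyset=N^N$. If $x\in K_u$, then $u$ is tenable for $x$. Moreover $x\in K_v$ for some child $v$ of $u$, because $(z,y_x)\in B$.

At the root, give each named world $g$ the set $\{\pi_g\}$ and the clue consisting of its name under $d_0$. Only $g$ may extend this path, and we repeat the triple forever. The resulting branch leaves no other world open.

Now let $p$ be empty or consist of unnamed worlds, let $n=|p|+1$, and suppose that $a_\sigma$ may extend $p$. Let $d$ be the first of the schemes $d_k$ in $az(p)$. Add $p*(a_\sigma,D,W)$, where
$$D=\{(d,(k,l)):(k,l)\in H_\sigma\text{ and }k,l<n\},$$
$$W=\{\rho_w:w\sqsubseteq h\sigma\}\cup\{\pi_{g_u}:u\text{ is among the first }n\text{ guesses and no member of }K_u\text{ extends }h\sigma\}.$$
Each of these profiles is $\mathbf T$ at almost all $d_k$. So the agreement zone of every such path contains almost all $d_k$. Hence $d$ exists, and the tree is safe. No named world may extend a nonempty path of this kind, since its name appears under every $d_k$. So the tree is complete.

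Consider a branch through $a_{\sigma_1},a_{\sigma_2},\dots$, with limit zone $J$. The sets $H_{\sigma_n}$ decrease, so the sequences $h\sigma_n$ increase. Let $x$ be their union, which may be finite or infinite. Let $H=\bigcap_nH_{\sigma_n}$. Every member of $H$ occurs in a clue on the branch. Column $k$ of $H$ includes $h^{-1}(x(k))$ if $k<|x|$, and is all of $N$ otherwise.

If $a_\tau$ is left open, then $H\subseteq H_\tau$, and hence $h\tau\sqsubseteq x$. So the branch carries $\rho_{h\tau}$, as required.

If a named world $g$ is left open, then no scheme in $J$ shows its name. Were $x$ finite, $d_{|x|}$ would be in $J$, so $x$ is infinite. Whenever $x\in K_v$, every profile on the branch is $\mathbf T$ at $c_v$, so $c_v\in J$. In particular $c_\emptyset\in J$, and so $g=g_u$ for some $u$. No child $v$ of $u$ has $c_v\in J$, and therefore $x\notin K_u$. Since $K_u$ is closed, no member of it extends $h\sigma_n$ for large $n$. So the branch carries $\pi_{g_u}$, and the tree is limit-complete. ■
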